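\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\numberwithin{equation}{section} \swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{{\rm Id}}
\newcommand{\tr}{\operatorname{tr}}
\calclayout

\begin{document}

\title[Extraction time of the available storage]{Extracting the Available Storage of a Linear Stochastic Port-Hamiltonian System Can Take Doubly Exponential Time}
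\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The available storage of a stochastically passive linear system is the limit, as $T\to\infty$, of the mean energy that can be extracted by time $T$. We determine the worst-case speed of this convergence in every state dimension $d$. We construct observable stochastic port-Hamiltonian systems with one port, one Wiener process and coefficients of size polynomial in $d$, in which the fraction not yet extractable from a certain state is at least $0.99\,(1+T)^{-2^{1-d}}$. Conversely, this fraction is $O(T^{-2^{1-d}})$ for every linear system that is stochastically passive with a storage function bounded from below. For observable systems whose dissipation is nondegenerate in the input, the constant is polynomial in $d$ and in a bound on the normalized coefficients, the nondegeneracy and the cost of stabilization. Without noise the fraction is $O(1/T)$.
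\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A port-Hamiltonian system (PHS) stores energy, dissipates part of it, and exchanges the rest through its ports. The largest amount that can be recovered at the ports is called the \emph{available storage} \cite{Willems}. Ackermann, Kruse and Tappe \cite{AKT} have studied this quantity for stochastic linear time-invariant systems (SLTIS)
\begin{align}\label{system}
\left\{
\begin{array}{rcl}
dX_t & = & (AX_t+Bu_t)dt+\sum_{j=1}^k(\fA(j)X_t+\fB(j)u_t)dW_t^j
\\ Y_t & = & CX_t+Du_t
\\ X_0 & = & x\in\R^d
\end{array}
\right.
\end{align}
with $\R^n$-valued adapted controls $u\in\cA$. The energy that can be extracted by time $T$ and the available storage are
\begin{align*}
H_T(x):=\sup_{u\in\cA}\E\bigg[-\int_0^T\langle u_s,Y_s\rangle ds\bigg],\qquad H_a(x):=\lim_{T\to\infty}H_T(x).
\end{align*}
If the system is stochastically passive with a storage function that is bounded from below, then $H_a$ is a quadratic storage function \cite[Proposition~8.4]{AKT}. For observable systems, this limit supplies the Hamiltonian of a port-Hamiltonian representation \cite[Corollary~9.8]{AKT}.

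The limit is obtained by monotonicity, so it comes without a rate. We ask which rate can be added; in physical terms, how long one has to wait for the energy that is called available. The relevant quantity is the \emph{relative loss}
\begin{align*}
\ell(T):=\sup\bigg\{1-\frac{H_T(x)}{H_a(x)} : x\in\R^d,\ H_a(x)>0\bigg\},\qquad \sup\emptyset:=0.
\end{align*}
For a capacitor in series with a resistor, $\dot x=u$ and $y=x+u/2$, one has $\ell(T)=1/(1+T)$. This is the familiar law for slow discharging. We show that with multiplicative noise each further state variable can halve the exponent, and that nothing worse can happen.
\begin{itemize}
\item For every $d$ there is an observable stochastic PHS with $n=k=1$ and coefficients of size $O(d^6)$ such that
\begin{align*}
\ell(T)\ge 0.99\,(1+T)^{-2^{1-d}}\qquad\forall T\ge0;
\end{align*}
see Theorem~\ref{thm-lower}. For $d=10$ there is a state from which no control recovers half of the available storage before time $10^{151}$. Yet under a resistive load the mean stored energy decays at a rate of at least $1/2$.

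\item Every SLTIS that is stochastically passive with a storage function bounded from below satisfies $\ell(T)=O(T^{-2^{1-d}})$; see Theorem~\ref{thm-upper}. The numbers $n$ and $k$ are arbitrary, the control may enter the noise, and $D+D^\top$ may be singular.

\item If the system is also observable and its dissipation is nondegenerate in the input, then $\ell(T)\le234\,d^{5/2}\kappa^5\,T^{-2^{1-d}}$. Here $\kappa$ bounds the normalized coefficients, the nondegeneracy and the cost of stabilization (Definition~\ref{def-bound}). Our examples have $\kappa=O(d^6)$, so the doubly exponential extraction time is matched from above; see Corollary~\ref{cor-time}.

\item For observable passive systems without noise we have $\ell(T)\le40\,d^4\kappa^3/T$; see Proposition~\ref{prop-det}.
\end{itemize}

Long-horizon limits in stochastic linear-quadratic control have been studied for a long time. Zabczyk \cite{Zabczyk} proved exponential convergence of the stochastic Riccati equation under assumptions that include positive definite weights. These exclude the critical situation which arises here. Well-posedness of indefinite infinite-horizon problems is treated in \cite{ARZM}. Recently, Ackermann and Reis \cite{AR} have computed $H_a$ by deflating singular input directions and then applying Newton's method, which converges quadratically if the limiting feedback is mean-square stabilizing. For deterministic Riccati equations with critical modes, convergence and the failure of exponential rates are discussed in \cite{CW}, and finite-time energy extraction from PHS is considered in \cite{DS}. We are not aware of an earlier bound on $\ell$ that covers critical stochastic systems. In the noise-free case we make no claim of novelty for the order $1/T$; that result is included for the comparison of constants.

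Several ideas that we use come from elsewhere. The exponent $2^{1-d}$ governs the survival probability of decomposable critical branching processes \cite{FN}, and the same chain of square roots slows down iterations for monotone polynomial equations \cite{EKL}. Our example realizes this chain inside a passive system with a single port and a single noise, by means of perturbed test functions \cite{Kushner}. The upper bound is related to facial reduction \cite{BW} and to Sturm's error bound for linear matrix inequalities \cite{Sturm}. There the number of square roots is bounded in terms of the size of the inequality, and the constant is not explicit. Here we need exactly $d-1$ square roots, whatever $n$ and $k$ are, and in the nondegenerate case a polynomial constant. The use of integrated second moments as dual variables is standard; see \cite{YZZ}.

The paper proceeds as follows. Section~\ref{sec-setting} fixes the framework, and Section~\ref{sec-lower} contains the example. In Section~\ref{sec-lossless} we study controls that dissipate almost no energy, from which Section~\ref{sec-upper} derives the upper bounds. Section~\ref{sec-det} deals with systems without noise. Two facts about second moments are recorded in Appendix~\ref{app}.

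\section{Stochastic linear systems and their available storage}\label{sec-setting}

In this section we set up the notation and recall what we need from \cite{AKT}. Throughout, the filtration is the augmented natural filtration of the $\R^k$-valued Wiener process $W$. The set $\cA$ consists of all progressively measurable $u$ with $\E[\int_0^t\|u_s\|^2ds]<\infty$ for every $t$.

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $S[z]:=\langle Sz,z\rangle$. A \emph{trajectory} is a process $z=(X,u)$ with values in $\R^{d+n}$ that solves \eqref{system}. Put $\pi:=(\Id,0)$, $\bA:=(A,B)$ and $\bA_j:=(\fA(j),\fB(j))$. For symmetric matrices $E$ and $Z$ of orders $d$ and $d+n$ we define the mutually adjoint maps
\begin{align*}
\Lambda(E)&:=\pi^\top E\bA+\bA^\top E\pi+\textstyle\sum_{j}\bA_j^\top E\bA_j,
\\ \Lambda^*(Z)&:=\bA Z\pi^\top+\pi Z\bA^\top+\textstyle\sum_{j}\bA_jZ\bA_j^\top.
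\end{align*}
By It\^o's formula, every trajectory satisfies
\begin{align}\label{ito}
\tfrac{d}{dt}\E[X_tX_t^\top]=\Lambda^*\big(\E[z_tz_t^\top]\big)\qquad\text{for almost all }t.
\end{align}
The symmetric matrix $\fM_Q$ of \cite[(7.4)]{AKT} is determined by
\begin{align*}
\fM_Q[z]=\Lambda(Q)[z]-2\langle u,Cx+Du\rangle,\qquad z=(x,u).
\end{align*}
The system is \emph{stochastically passive} with respect to $H$ if, for every trajectory with a deterministic initial state, $H(X_t)-\int_0^t\langle u_s,Y_s\rangle ds$ is integrable and has nonincreasing expectation. For $H(x)=\frac12Q[x]$ this is equivalent to $\fM_Q\le0$ \cite[Theorem~8.3]{AKT}. If moreover $Q>0$, the system is a stochastic PHS with $Q$ \cite[Lemma~9.5]{AKT}. A state is \emph{unobservable} if the control $u=0$ produces the output $Y=0$ from it, and the system is \emph{observable} if only $x=0$ is unobservable.

\begin{assumption}\label{ass-passive}
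The SLTIS \eqref{system} is stochastically passive with respect to some storage function that is bounded from below.
\end{assumption}

The next statement collects Proposition~8.4, the dynamic programming principle in its proof, and Lemmas~8.10 and~8.13 of \cite{AKT}.

\begin{proposition}\label{prop-AKT}
Under Assumption~\ref{ass-passive} the following statements hold:
\begin{enumerate}
\item We have $H_T(x)=\frac12Q_T[x]$ with matrices $Q_T\ge0$. They increase to the smallest positive semidefinite solution $Q$ of $\fM_Q\le0$.
\item For all $s,h\ge0$ and every trajectory starting in $x$ we have
\begin{align*}
Q_{s+h}[x]\ge\E\bigg[Q_s[X_h]-2\int_0^h\langle u_r,Y_r\rangle dr\bigg].
\end{align*}
\item The unobservable states form the largest subspace of $\ker C$ that is invariant under $A$ and all $\fA(j)$. If the system is observable, then $Q>0$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem-reduction}
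Adding an unobservable state to $x$ does not change the output of any control. Hence $Q_T$ and $Q$ vanish on such states and descend to the quotient by the unobservable subspace. The quotient system is observable, satisfies Assumption~\ref{ass-passive}, and has the same loss $\ell$. Since $\ell$ is also invariant under changes of coordinates, we may work under the following assumption when proving upper bounds.
\end{remark}

\begin{assumption}\label{ass-normal}
Assumption~\ref{ass-passive} holds, the system is observable, and the coordinates are such that $Q=\Id$.
\end{assumption}

In this case we put $M:=-\fM_{\Id}\ge0$ and $E_T:=\Id-Q_T$. Then $0\le E_T\le\Id$ and $\ell(T)=\|E_T\|\downarrow0$. By \eqref{ito} we have
\begin{align}\label{deficit}
E_T[x]=\inf_{u\in\cA}\E\bigg[\int_0^TM[z_t]dt+\|X_T\|^2\bigg].
\end{align}
Thus, up to the factor $2$, the loss consists of the dissipated energy and the energy left behind.

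\begin{definition}\label{def-bound}
Let Assumption~\ref{ass-normal} hold. A number $\kappa\ge1$ is a \emph{bound} for the system if:
\begin{enumerate}
\item We have $\|M\|\le\kappa$ and $\|\Lambda(E)\|\le\kappa\|E\|$ for all symmetric $E$.
\item From every $x\in\R^d$ there is a trajectory with $\int_0^\infty\E[\|z_t\|^2]^{1/2}dt\le\kappa\|x\|$.
\end{enumerate}
It is a \emph{regular bound} if in addition:
\begin{enumerate}
\item[(3)] We have $\|z\|^2\le\kappa(\|\pi z\|^2+M[z])$ for all $z\in\R^{d+n}$.
\end{enumerate}
\end{definition}

A bound always exists, by Lemma~\ref{lemma-feedback} below. A regular bound exists if and only if the input block $D+D^\top-\sum_j\fB(j)^\top Q\fB(j)$ of $M$ is positive definite. This is what we mean by dissipation that is nondegenerate in the input.

\section{A port-Hamiltonian system with slow energy extraction}\label{sec-lower}

In this section we prove the lower bound. Fix $d\ge1$, $\eta\in(0,\frac12]$ and $m\ge30d^2/\eta$, and put $\sigma_i:=m(i-1)$. With $n=k=1$ and the convention $X^{d+1}=0$, consider
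\begin{align}\label{example}
\left\{
\begin{array}{rcl}
dX^i_t & = & \big(u_t-\sum_{l=2}^iX^l_t-\frac12\sigma_i^2X^i_t-\sigma_iX^{i+1}_t\big)dt+\big(\sigma_iX^i_t+X^{i+1}_t\big)dW_t,\quad i=1,\ldots,d,
\\[2pt] Y_t & = & X^1_t+\frac12u_t.
\end{array}
\right.
\end{align}
We abbreviate $s:=\sum_{l=1}^dx_l$ and $\zeta:=u+x_1-s$. The drift of the $i$-th coordinate is then
\begin{align*}
\zeta+\textstyle\sum_{l>i}x_l-\frac12\sigma_i^2x_i-\sigma_ix_{i+1}.
\end{align*}
So the generator acts on a quadratic form $q$ as $Lq+\zeta\,\partial q$, where $L$ is the generator for $\zeta=0$ and $\partial:=\sum_i\partial/\partial x_i$. For $i<j$ and $\delta:=\sigma_j-\sigma_i\ge m$, direct computation gives
\begin{align}
L(x_i^2)&=x_{i+1}^2+2x_i\textstyle\sum_{l>i}x_l,\label{L-square}
\\ L(x_ix_j)&=-\tfrac12\delta^2x_ix_j+\delta(x_{i+1}x_j-x_ix_{j+1})+x_{i+1}x_{j+1}+x_j\textstyle\sum_{l>i}x_l+x_i\sum_{l>j}x_l.\label{L-mixed}
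\end{align}
The first identity also holds for $i=d$. The idea is that mixed monomials decay quickly, while the term $x_{i+1}^2$ in \eqref{L-square} couples each square to the next.

\begin{lemma}\label{lemma-storage}
The system \eqref{example} is an observable stochastic PHS with $H_a(x)=\frac12\|x\|^2$, and $M[z]=\zeta^2$.
\end{lemma}

\begin{proof}
Summing \eqref{L-square} gives $L\|x\|^2=s^2-x_1^2$. Moreover, we have $2u(x_1+\frac12u)=(\zeta+s)^2-x_1^2$. Therefore
\begin{align*}
-\fM_{\Id}[z]=(\zeta+s)^2-x_1^2-(s^2-x_1^2+2\zeta s)=\zeta^2,
\end{align*}
and the system is a stochastic PHS with $\Id$.

Now let $\Id-E$ be any symmetric solution of $\fM_{\Id-E}\le0$. We show that $E=0$. Write $L(E)$ for the matrix of $L$ applied to $E[x]$, and let $\one:=(1,\ldots,1)^\top$. We have $\zeta^2+2\zeta\one^\top Ex+L(E)[x]\ge0$ for all $x$ and $\zeta$, that is,
\begin{align*}
L(E)-E\one\one^\top E\ge0.
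\end{align*}
Suppose that $Ee_l=0$ for all $l<i$, and put $\xi:=Ee_i$. By symmetry, $\xi_l=0$ for $l<i$. The drift and diffusion matrices for $\zeta=0$ are upper triangular, and we obtain (with $\xi_0:=0$)
\begin{align}\label{column}
(L(E)e_i)_j=\textstyle\sum_{l<j}\xi_l-\frac12(\sigma_j-\sigma_i)^2\xi_j-(\sigma_{j-1}-\sigma_i)\xi_{j-1}.
\end{align}
This vanishes for $j=i$. Hence the $i$-th diagonal entry of $L(E)-E\one\one^\top E$ equals $-(\one^\top\xi)^2$. Positive semidefiniteness forces $\one^\top\xi=0$, and then $L(E)e_i=0$. Now \eqref{column} yields $|\xi_j|\le\frac4m\sum_l|\xi_l|$ for $j>i$. Using $\one^\top\xi=0$ once more, we get
\begin{align*}
\textstyle\sum_l|\xi_l|\le2\sum_{j>i}|\xi_j|\le\frac{8d}{m}\sum_l|\xi_l|.
\end{align*}
Thus $\xi=0$, and $E=0$ follows by induction.

By Proposition~\ref{prop-AKT} we conclude that $Q=\Id$. As $Q$ vanishes on unobservable states, the system is observable.
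\end{proof}

For a quadratic form $q$, let $|q|_1$ be the sum of the absolute values of its coefficients. A monomial $x_ax_b$ is called \emph{mixed} if $a<b$.

\begin{lemma}\label{lemma-corrector}
For all $i<j$ there are quadratic forms $w_{ij}$ and $r_{ij}$ with $Lw_{ij}=-x_ix_j+r_{ij}$ and the following properties:
\begin{enumerate}
\item $w_{ij}$ is a combination of mixed monomials $x_ax_b$ with $a\ge i$ and $b\ge j$, and $|w_{ij}|_1\le4/m^2$.
\item $r_{ij}$ is a combination of squares $x_l^2$ with $l\ge j$, and $|r_{ij}|_1\le12/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
On the span of the mixed monomials define the linear map $J$ by $J(x_ix_j):=2(\sigma_j-\sigma_i)^{-2}x_ix_j$. The terms after the first one in \eqref{L-mixed} have total norm at most $2\delta+2d\le3\delta$. They only contain monomials $x_ax_b$, $a\le b$, with $a\ge i$ and $b\ge j$. Hence
\begin{align*}
LJq=-q+Nq+N'q,\qquad|Nq|_1+|N'q|_1\le\tfrac6m|q|_1,
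\end{align*}
where $Nq$ is a combination of mixed monomials and $N'q$ is a combination of squares. The series $q:=\sum_{l\ge0}N^l(x_ix_j)$ satisfies $|q|_1\le2$ and $q-Nq=x_ix_j$. Take $w_{ij}:=Jq$ and $r_{ij}:=N'q$.
\end{proof}

\begin{theorem}\label{thm-lower}
The system \eqref{example} is an observable stochastic PHS with $H_a(x)=\frac12\|x\|^2$, and the following statements hold:
\begin{enumerate}
\item For all $T\ge0$ and $i=1,\ldots,d$ we have
\begin{align*}
\frac{H_T(e_i)}{H_a(e_i)}\le1-(1-\eta)(1+T)^{-2^{1-i}}.
\end{align*}
In particular, $\ell(T)\ge(1-\eta)(1+T)^{-2^{1-d}}$.
\item Under the resistive load $u=-2Y$ we have $\E[\|X_t\|^2]\le2e^{-t/2}\|x\|^2$.
\item The number $\kappa=3m^2d^2$ is a regular bound.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion is Lemma~\ref{lemma-storage}.

\noindent(1) Put $p_i(t):=(1+t)^{-2^{1-i}}$. Then
\begin{align*}
p_1\le\ldots\le p_d\le1,\qquad p_{i-1}=p_i^2,\qquad\dot p_1=-p_1^2,\qquad0\le-\dot p_i\le p_1p_i.
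\end{align*}
Let $a_i:=(1-\eta)p_i$, $a_0:=0$ and $c_{ij}:=2a_i(1-a_j)$, and define
\begin{align*}
\varphi(t,x):=\sum_ia_i(t)x_i^2+\psi(t,x),\qquad\psi:=\sum_{i<j}c_{ij}w_{ij}.
\end{align*}
We claim that
\begin{align}\label{subsolution}
L\varphi-\tfrac14(\partial\varphi)^2-\dot\varphi\ge0.
\end{align}
By \eqref{L-square} and Lemma~\ref{lemma-corrector} the mixed monomials cancel in
\begin{align*}
L\varphi-\Big(\sum_ia_ix_i\Big)^2-\dot\varphi=\sum_i(a_{i-1}-a_i^2-\dot a_i)x_i^2+\sum_{i<j}c_{ij}r_{ij}-\dot\psi.
\end{align*}
Write $\|x\|_p^2:=\sum_ip_i^2x_i^2$. We have $-\dot a_1=(1-\eta)p_1^2$, and $a_{i-1}=(1-\eta)p_i^2$ for $i\ge2$. So the first sum on the right is at least
\begin{align*}
\eta(1-\eta)\|x\|_p^2\ge\tfrac\eta2\|x\|_p^2.
\end{align*}
It remains to bound three errors. There are fewer than $d^2/2$ pairs $i<j$, and we have $0\le c_{ij}\le2p_i$ and $|\dot c_{ij}|\le4p_1p_i$.
\begin{itemize}
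\item For $l\ge j>i$ we have $p_i\le p_{l-1}=p_l^2$. Hence $|\sum c_{ij}r_{ij}|\le12d^2m^{-1}\|x\|_p^2$.
\item For $b>a\ge i$ we have $p_1p_i\le p_ap_b$. Hence $|\dot\psi|\le8d^2m^{-2}\|x\|_p^2$.
\item For $b>a\ge i$ we have $\frac12p_i|x_a+x_b|\le\|x\|_p$. Hence $\frac12|\partial\psi|\le4d^2m^{-2}\|x\|_p$. Together with $|\sum a_ix_i|\le\sqrt d\,\|x\|_p$, this gives
\begin{align*}
\tfrac14(\partial\varphi)^2-\Big(\sum_ia_ix_i\Big)^2\le\big(8d^{5/2}m^{-2}+16d^4m^{-4}\big)\|x\|_p^2.
\end{align*}
\end{itemize}
Since $m\ge60d^2$, the errors add up to at most $15d^2m^{-1}\|x\|_p^2\le\frac\eta2\|x\|_p^2$. This proves \eqref{subsolution}. We also have
\begin{align*}
\varphi(0,x)\le(1-\eta+4d^2m^{-2})\|x\|^2\le\|x\|^2.
\end{align*}

Now take any control. By It\^o's formula and \eqref{subsolution},
\begin{align*}
\tfrac{d}{dt}\E[\varphi(T-t,X_t)]\ge\E\big[\tfrac14(\partial\varphi)^2+\zeta_t\,\partial\varphi\big]\ge-\E[\zeta_t^2].
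\end{align*}
Integrating and using \eqref{deficit}, we arrive at $E_T[x]\ge\varphi(T,x)$. Mixed monomials vanish at $e_i$, so $E_T[e_i]\ge a_i(T)$, as required.

\noindent(2) The load $u=-2Y$ means $u=-x_1$, that is, $\zeta=-s$. The generator $L-s\partial$ maps $\|x\|^2$ to
\begin{align*}
-s^2-x_1^2\le-\|x\|^2-2\textstyle\sum_{i<j}x_ix_j.
\end{align*}
Let $V:=\|x\|^2-2\sum_{i<j}w_{ij}$. Lemma~\ref{lemma-corrector} gives $|V-\|x\|^2|\le\|x\|^2/900$ and
\begin{align*}
(L-s\partial)V\le-\big(1-12d^2m^{-1}-8d^{5/2}m^{-2}\big)\|x\|^2\le-\tfrac12V.
\end{align*}
The estimate follows.

\noindent(3) We have $\|M\|=d$, $\|\bA\|\le m^2d^2$ and $\|\bA_1\|\le md$. This gives condition~(1) of Definition~\ref{def-bound}. Under the resistive load we have $\|z_t\|^2\le2\|X_t\|^2$, so condition~(2) holds with the constant $8$. Finally, $\|z\|^2\le2d(\|x\|^2+\zeta^2)$ gives condition~(3).
\end{proof}

\begin{remark}
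The inequality $1-e^{-y}\le y$ turns item (1) into
\begin{align*}
H_T(e_d)\le\big(\eta+2^{1-d}\log(1+T)\big)H_a(e_d).
\end{align*}
So the delay concerns almost all of the energy: extracting even the fraction $2\eta$ requires $1+T\ge\exp(\eta2^{d-1})$. For $\eta=0.01$, $m=3000d^2$ and $d=10$, extracting one half requires $1+T\ge1.98^{512}$, and hence $T>10^{151}$.
\end{remark}

\section{Results about nearly lossless controls}\label{sec-lossless}

In this section Assumption~\ref{ass-normal} is in force. We turn the qualitative fact $E_T\to0$ into an orthonormal basis of $\R^d$ along which $E_T$ can be estimated one vector at a time. We will repeatedly use that, for an orthogonal projection $P$,
\begin{align}\label{drop}
Z\ge0,\quad P\pi Z=0\qquad\Longrightarrow\qquad P\Lambda^*(Z)P=\textstyle\sum_jP\bA_jZ\bA_j^\top P\ge0.
\end{align}

\begin{lemma}\label{lemma-feedback}
For every $\varepsilon\in(0,1]$ there are $K\in\R^{(d+n)\times d}$ with $\pi K=\Id$ and $\Sigma>0$ such that
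\begin{align}\label{near}
\Lambda^*(K\Sigma K^\top)\le-\Id,\qquad\tr(MK\Sigma K^\top)\le\varepsilon.
\end{align}
The feedback $z=KX$ is exponentially mean-square stabilizing, and $\int_0^\infty\E[M[z_t]]dt\le\varepsilon\|x\|^2$.
\end{lemma}

\begin{proof}
Since $E_T\to0$, there are $T$ and trajectories $z^1,\ldots,z^d$ starting in $e_1,\ldots,e_d$ whose costs in \eqref{deficit} add up to at most $\varepsilon/2$. Put
\begin{align*}
Z:=2\sum_i\int_0^T\E[z^i_t(z^i_t)^\top]dt.
\end{align*}
Then $\tr(MZ)\le\varepsilon$, and \eqref{ito} gives $\Lambda^*(Z)\le-\Id$. The matrix $\Sigma:=\pi Z\pi^\top$ is positive definite, since otherwise \eqref{drop} would apply to the projection onto its kernel. Lemma~\ref{lemma-regression} with $P=\Id$ provides $K$ with \eqref{near}. The last sentence follows from Lemma~\ref{lemma-moments}.
\end{proof}

\begin{definition}\label{def-triple}
Let $P$ be an orthogonal projection on $\R^d$, let $v$ be in its range, and let $Z\ge0$ be of order $d+n$. We call $(P,v,Z)$ a \emph{lossless triple} if $MZ=0$, $P\Lambda^*(Z)P\le0$, and one of the following conditions holds:
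\begin{enumerate}
\item[(a)] We have $vv^\top\le P\pi Z\pi^\top P$.
\item[(b)] We have $Z=zz^\top$ with $P\pi z=0$, $P\bA_jz=0$ for all $j$, and $P\bA z=v$.
\end{enumerate}
A \emph{lossless flag of size $\gamma\ge1$} consists of an orthonormal basis $v_1,\ldots,v_d$ and matrices $Z_i$ with $\tr Z_i\le\gamma$ such that each $(P_i,v_i,Z_i)$ is a lossless triple, where $P_i:=\sum_{l\ge i}v_lv_l^\top$.
\end{definition}

Modulo $\ker P$, case (a) describes a bounded motion without dissipation. Case (b) describes an impulse without dissipation; such directions are the ones removed by deflation in \cite{AR}.

\begin{proposition}\label{prop-flag}
A lossless flag of some finite size exists. If $\kappa$ is a regular bound, then there is one of size $d\kappa$.
\end{proposition}

\begin{proof}
For the first claim it suffices to find, for any orthogonal projection $P\ne0$, a lossless triple $(P,v,Z)$ with $\|v\|=1$. The basis is then chosen successively. Let
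\begin{align*}
\mathcal N:=\ker M\cap\ker(P\pi)\cap\ker(P\bA)\cap\textstyle\bigcap_j\ker(P\bA_j),
\end{align*}
and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. With $K,\Sigma$ from Lemma~\ref{lemma-feedback}, the matrix $Z^\varepsilon:=\Pi K\Sigma K^\top\Pi$ satisfies
\begin{align*}
P\Lambda^*(Z^\varepsilon)P\le-P,\qquad\tr(MZ^\varepsilon)\le\varepsilon.
\end{align*}
By the first inequality, $\tr Z^\varepsilon$ is bounded away from zero. Let $Z$ be a limit point of $Z^\varepsilon/\tr Z^\varepsilon$ as $\varepsilon\to0$. Then $Z\ge0$ is nonzero, its range lies in $\mathcal N^\perp$, and we have $MZ=0$ and $P\Lambda^*(Z)P\le0$.

If $P\pi Z\ne0$, let $v$ be a unit eigenvector of $P\pi Z\pi^\top P$ for a positive eigenvalue. After rescaling $Z$ we are in case (a). If $P\pi Z=0$, then \eqref{drop} shows that $P\bA_jZ=0$ for all $j$. A nonzero $z$ in the range of $Z$ does not belong to $\mathcal N$, so $P\bA z\ne0$. We scale $z$ such that $v:=P\bA z$ is a unit vector. Then $(P,v,zz^\top)$ is a triple of type (b).

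Now let $\kappa$ be a regular bound. Take $K,\Sigma$ from Lemma~\ref{lemma-feedback}, and let $v_1,\ldots,v_d$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $s_1\ge\ldots\ge s_d>0$. Evaluating the first inequality of \eqref{near} at $v_d$ gives $2s_d\langle v_d,\bA Kv_d\rangle\le-1$. The second inequality and regularity give $\|Kv_d\|^2\le\kappa(1+\varepsilon/s_d)$. Hence
\begin{align*}
1\le4\kappa\|\bA\|^2(s_d^2+\varepsilon s_d),
\end{align*}
so $s_d$ is bounded away from zero, uniformly in $\varepsilon$.

Put $Z_i:=s_i^{-1}KP_i\Sigma K^\top$. The projection $P_i$ commutes with $\Sigma$, so \eqref{drop} applies to $K\Sigma K^\top-s_iZ_i$ and $P_i$. Therefore
\begin{align*}
P_i\Lambda^*(Z_i)P_i\le0,\qquad v_iv_i^\top\le\pi Z_i\pi^\top\le P_i,\qquad\tr(MZ_i)\le\varepsilon/s_d.
\end{align*}
Regularity yields $\tr Z_i\le\kappa(d+\varepsilon/s_d)$. Along a sequence $\varepsilon\to0$ all $v_i$ and $Z_i$ converge. The limits form a lossless flag of size $d\kappa$.
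\end{proof}

The next lemma bounds the whole vector $Ev$, and not just the number $E[v]$. This is why each dimension costs only one square root.

\begin{lemma}\label{lemma-row}
Let $\kappa$ be a bound and let $(P,v,Z)$ be a lossless triple. Suppose that $E=PEP$ and $\Theta$ are symmetric matrices with $0\le E\le\Id$, $0\le\Theta\le\theta\,\Id$ and
\begin{align*}
S:=M+\Lambda(E)+\Theta\ge0.
\end{align*}
Then we have $\|Ev\|^2\le4\kappa^2(\kappa+\theta)\tr(\Theta Z)$.
\end{lemma}

\begin{proof}
We have $\tr(SZ)=\tr(E\,P\Lambda^*(Z)P)+\tr(\Theta Z)\le\tr(\Theta Z)$ and $\|S\|\le2\kappa+\theta$. Since $MZ^{1/2}=0$, it follows that
\begin{align*}
\|\Lambda(E)Z^{1/2}\|_F^2=\|(S-\Theta)Z^{1/2}\|_F^2\le2\|S\|\tr(SZ)+2\theta\tr(\Theta Z)\le4(\kappa+\theta)\tr(\Theta Z).
\end{align*}
It remains to show that
\begin{align}\label{row}
\|Ev\|\le\kappa\|\Lambda(E)Z^{1/2}\|_F.
\end{align}
In case (b) this holds because $\Lambda(E)z=\pi^\top Ev$.

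In case (a), take $\Sigma$ and $K$ from Lemma~\ref{lemma-regression}, and let $\xi$ solve
\begin{align*}
d\xi_t=P\bA K\xi_t\,dt+\textstyle\sum_jP\bA_jK\xi_t\,dW^j_t,\qquad\xi_0=v.
\end{align*}
The operator $\mathcal T$ of Lemma~\ref{lemma-moments} for this equation satisfies $\mathcal T(\Sigma)=P\Lambda^*(K\Sigma K^\top)P\le0$. As $vv^\top\le\Sigma$, we get $\E[\xi_t\xi_t^\top]\le\Sigma$. In particular, $\xi_t$ lies in the range of $\Sigma$ almost surely. Hence $z_t:=K\xi_t$ satisfies $P\pi z_t=\xi_t$ and $\E[z_tz_t^\top]\le Z$.

Let $x'$ be a unit vector, and let $z'=(X',u')$ be a trajectory from $x'$ as in Definition~\ref{def-bound}(2), driven by the same Wiener process. Since $E=PEP$, It\^o's product rule gives
\begin{align*}
\tfrac{d}{dt}\E[\langle X'_t,E\xi_t\rangle]=\E[\langle z'_t,\Lambda(E)z_t\rangle].
\end{align*}
We integrate up to times $t_l\to\infty$ with $\E[\|X'_{t_l}\|^2]\to0$. By the Cauchy--Schwarz inequality,
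\begin{align*}
|\langle x',Ev\rangle|\le\int_0^\infty\E[\|z'_t\|^2]^{1/2}\,\E[\|\Lambda(E)z_t\|^2]^{1/2}dt\le\kappa\|\Lambda(E)Z^{1/2}\|_F.
\end{align*}
This proves \eqref{row}.
\end{proof}

\section{Results about the rate of extraction}\label{sec-upper}

In this section we show that the exponent in Theorem~\ref{thm-lower} is optimal. For singular systems no Riccati equation is at hand, so we work with a time average of $E_T$.

\begin{lemma}\label{lemma-average}
Let Assumption~\ref{ass-normal} hold, and put $F_t:=\int_t^{t+1}E_sds$. Then $F$ is Lipschitz continuous and $E_{t+1}\le F_t\le\Id$. At every $t>0$ at which $F$ is differentiable, $\Delta_t:=-\dot F_t$ satisfies $0\le\Delta_t\le\Id$ and
\begin{align}\label{approx-lmi}
M+\Lambda(F_t)+\pi^\top\Delta_t\pi\ge0.
\end{align}
\end{lemma}

\begin{proof}
Everything except \eqref{approx-lmi} follows because $E_s$ is nonincreasing with $0\le E_s\le\Id$. By Proposition~\ref{prop-AKT}(2) and \eqref{ito}, every trajectory from $x$ satisfies
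\begin{align*}
E_{s+h}[x]\le\E\bigg[\int_0^hM[z_r]dr+E_s[X_h]\bigg].
\end{align*}
Choose a constant control $u$ and integrate over $s\in[t,t+1]$. Then subtract $F_t[x]$, divide by $h$ and let $h\downarrow0$. This gives $\dot F_t[x]\le(M+\Lambda(F_t))[z]$ for $z=(x,u)$.
\end{proof}

\begin{proposition}\label{prop-rate}
Let Assumption~\ref{ass-normal} hold, let $\kappa$ be a bound, and suppose that there is a lossless flag of size $\gamma$. Then we have
\begin{align*}
\ell(T)\le234\,d^{3/2}\gamma\kappa^4\,T^{-2^{1-d}}\qquad\forall T>0.
\end{align*}
\end{proposition}

\begin{proof}
\emph{Step 1: the first vector.} Put $a:=d\gamma\kappa^3$, $\Sigma:=\pi Z_1\pi^\top$ and $g(t):=\tr(F_t\Sigma)$. We apply Lemma~\ref{lemma-row} with $P=\Id$, $E=F_t$, $\Theta=\pi^\top\Delta_t\pi$ and $\theta=1$. Here $\tr(\Theta Z_1)=-\dot g(t)$. For almost all $t$ we obtain
\begin{align}\label{first}
\|F_tv\|^2\le-8\kappa^3\dot g(t).
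\end{align}
This holds for $v=v_1$ and for every $v$ with $vv^\top\le\Sigma$. Writing $\Sigma=\sum_{l=1}^dy_ly_l^\top$, we deduce that
\begin{align*}
g(t)^2\le\sum_l\|y_l\|^2\sum_l\|F_ty_l\|^2\le-8a\,\dot g(t).
\end{align*}
Therefore $g(t)\le8a/t$.

\emph{Step 2: the choice of a time.} Let $T\ge1$. We have
\begin{align*}
\int_T^{2T}\Big(-\frac{T}{8a}\dot g(t)+\frac1d\tr\Delta_t\Big)dt\le2,
\end{align*}
and both terms of the integrand are nonnegative. So there is a point of differentiability $t\in[T,2T]$ with $-\dot g(t)\le16a/T^2$ and $\|\Delta_t\|\le2d/T$. We fix this $t$ and write $F:=F_t$ and $\Delta:=\Delta_t$. By \eqref{first} we have $\|Fv_1\|\le12a/T$.

\emph{Step 3: the other vectors.} Put $\beta:=78d\gamma\kappa^4$ and $r_i:=\beta T^{-2^{1-i}}$. Then $r_i\le r_{i+1}$ and $r_{i+1}^2=\beta r_i$. Step~2 shows that $\|\Delta\|\le r_1$ and $\|Fv_1\|\le r_1$.

Suppose that $i<d$ and $\|Fv_l\|\le r_i$ for all $l\le i$. Let $P:=P_{i+1}$ and $E:=PFP$. From $F-E=F(\Id-P)+(\Id-P)FP$ we obtain
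\begin{align*}
\|F-E\|\le\min\{1,2\sqrt d\,r_i\}.
\end{align*}
Hence $\theta:=\|\Delta\|+\kappa\|F-E\|$ satisfies $\theta\le\min\{2\kappa,3\kappa\sqrt d\,r_i\}$. By \eqref{approx-lmi} we have $M+\Lambda(E)+\theta\,\Id\ge0$, so Lemma~\ref{lemma-row} gives $\|Ev_{i+1}\|^2\le12\kappa^3\gamma\theta$. Since $\|F-E\|^2\le\theta$, it follows that
\begin{align*}
\|Fv_{i+1}\|^2\le26\kappa^3\gamma\theta\le\beta r_i=r_{i+1}^2.
\end{align*}

By induction, $\|F\|\le\sqrt d\,r_d$. As $3T\ge t+1$, we have $\ell(3T)\le\sqrt d\,\beta T^{-2^{1-d}}$. This proves the claim for horizons of length at least $3$. For shorter horizons the claimed bound exceeds $1$.
\end{proof}

\begin{theorem}\label{thm-upper}
Let Assumption~\ref{ass-passive} hold. Then there is a constant $c$, depending on the system, such that
\begin{align*}
0\le H_a(x)-H_T(x)\le c\,T^{-2^{1-d}}H_a(x)\qquad\forall x\in\R^d\quad\forall T>0.
\end{align*}
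If Assumption~\ref{ass-normal} holds and $\kappa$ is a regular bound, then one can take $c=234\,d^{5/2}\kappa^5$. For no $d$ can the exponent $2^{1-d}$ be increased, even among observable stochastic PHS with $n=k=1$.
\end{theorem}

\begin{proof}
By Remark~\ref{rem-reduction} we may pass to the observable quotient, of dimension $d'\le d$. If $d'=0$, then $H_a=0$. Otherwise Propositions~\ref{prop-flag} and~\ref{prop-rate} apply. For $T\ge1$ we have $T^{-2^{1-d'}}\le T^{-2^{1-d}}$, and for $T<1$ the estimate is trivial when $c\ge1$. The explicit constant corresponds to $\gamma=d\kappa$. The last statement is Theorem~\ref{thm-lower}.
\end{proof}

\begin{corollary}\label{cor-time}
Let $\varepsilon\in(0,1)$ and $\kappa\ge3\cdot10^7d^6$. Let $T^*$ be the supremum of the extraction times $\inf\{T:\ell(T)\le\varepsilon\}$ over all $d$-dimensional systems that satisfy Assumption~\ref{ass-normal} and have the regular bound $\kappa$. Then we have
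\begin{align*}
\Big(\frac{0.99}{\varepsilon}\Big)^{2^{d-1}}-1\le T^*\le\Big(\frac{234\,d^{5/2}\kappa^5}{\varepsilon}\Big)^{2^{d-1}}.
\end{align*}
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm-upper} with Theorem~\ref{thm-lower} for $\eta=0.01$ and $m=3000d^2$.
\end{proof}

\section{Systems without noise}\label{sec-det}

In this section we confirm that the noise is responsible for both the small exponent and the long extraction time. No regularity is assumed.

\begin{lemma}\label{lemma-kernel}
Let $G\in\R^{d\times d}$ have all its eigenvalues in the open left half-plane, and let $T>0$. Then there is a real function $\mu$ supported in $[0,T]$ whose Laplace transform $\hat\mu(p)=\int\mu(s)e^{-ps}ds$ satisfies
\begin{align*}
\hat\mu(G)=\Id,\qquad\sup_{\omega\in\R}|1-\hat\mu(i\omega)|\le3,\qquad\|\mu\|_{L^2}^2\le10d^4/T.
\end{align*}
\end{lemma}

\begin{proof}
Put $h:=T/d$, $q:=1/(2d+1)$ and $\alpha:=h^{-1}\log(2d+1)$. Let $\nu(s):=\alpha e^{-\alpha s}/(1-q)$ on $[0,h]$, and $\nu:=0$ elsewhere. Then $\|\nu\|_{L^2}^2\le\alpha$ and
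\begin{align*}
\hat\nu(p)=\frac{\alpha}{\alpha+p}\Big(1+\frac{1-e^{-ph}}{2d}\Big).
\end{align*}
Hence $\hat\nu(0)=1$, and $|1-\hat\nu(p)|\le1+1/d$ whenever $\operatorname{Re}p\ge0$.

Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $G$, with multiplicity, and put $\mu_l(s):=e^{\lambda_ls}\nu(s)$. Define $\mu$ by $1-\hat\mu=\prod_l(1-\hat\mu_l)$. It is real and supported in $[0,T]$. The $l$-th factor vanishes at $\lambda_l$, so the Cayley--Hamilton theorem gives $\hat\mu(G)=\Id$. On the imaginary axis each factor has modulus at most $1+1/d$, which gives the second property. Finally, $\hat\mu=\sum_l\hat\mu_l\prod_{j<l}(1-\hat\mu_j)$ and Plancherel's theorem yield $\|\mu\|_{L^2}^2\le9d^2\alpha\le10d^4/T$.
\end{proof}

\begin{proposition}\label{prop-det}
Suppose that $\fA(j)=0$ and $\fB(j)=0$ for all $j$. Under Assumption~\ref{ass-passive} we have $\ell(T)=O(1/T)$. If Assumption~\ref{ass-normal} holds and $\kappa$ is a bound, then
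\begin{align*}
\ell(T)\le40\,d^4\kappa^3/T\qquad\forall T>0.
\end{align*}
\end{proposition}

\begin{proof}
By Remark~\ref{rem-reduction} it suffices to prove the second claim. Fix a unit vector $x$ and $\varepsilon\in(0,1]$. With $K$ from Lemma~\ref{lemma-feedback} and $G:=\bA K$, the trajectory $z^0_t:=Ke^{tG}x$ satisfies $\|M^{1/2}z^0\|_{L^2}^2\le\varepsilon$. Taking expectations in Definition~\ref{def-bound}(2) provides a deterministic trajectory $z^1$ from $x$ with $\|z^1\|_{L^1}\le\kappa$. We extend both by zero to negative times.

Take $\mu$ from Lemma~\ref{lemma-kernel}. Since $z^0-z^1$ starts in the zero state,
\begin{align*}
z:=z^0-\mu*(z^0-z^1)
\end{align*}
is a trajectory from $x$. By Plancherel's theorem and Young's inequality,
\begin{align*}
\|M^{1/2}z\|_{L^2}\le3\sqrt\varepsilon+\kappa^{3/2}\|\mu\|_{L^2}.
\end{align*}
For $t\ge T$ we have $(\mu*z^0)_t=Ke^{tG}\hat\mu(G)x=z^0_t$, and hence $z_t=(\mu*z^1)_t$. So there is $t\in[T,T+1]$ with $\|\pi z_t\|\le\kappa\|\mu\|_{L^2}$. We insert $z$ into \eqref{deficit} with the horizon $t$ and let $\varepsilon\to0$. This gives $\ell(T+1)\le20d^4\kappa^3/T$, which implies the claim for horizons of length at least $2$. For shorter horizons the claim is trivial.
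\end{proof}

\begin{appendix}

\section{Second moments}\label{app}

For completeness we prove the two standard facts used above.

\begin{lemma}\label{lemma-regression}
Let $Z\ge0$ be of order $d+n$, and let $P$ be an orthogonal projection on $\R^d$. Put $\Sigma:=P\pi Z\pi^\top P$ and $K:=Z\pi^\top P\Sigma^\dagger$, where $\Sigma^\dagger$ is the Moore--Penrose inverse. Then
\begin{align*}
P\pi K=\Sigma\Sigma^\dagger,\qquad K\Sigma K^\top\le Z,\qquad P\Lambda^*(K\Sigma K^\top)P\le P\Lambda^*(Z)P.
\end{align*}
\end{lemma}

\begin{proof}
The first identity is immediate. With $U:=P\pi Z^{1/2}$ we have
\begin{align*}
Z-K\Sigma K^\top=Z^{1/2}\big(\Id-U^\top(UU^\top)^\dagger U\big)Z^{1/2}.
\end{align*}
The middle factor is the orthogonal projection onto $\ker U$. So this matrix is positive semidefinite and annihilated by $P\pi$, and \eqref{drop} applies.
\end{proof}

\begin{lemma}\label{lemma-moments}
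Let $d\xi_t=G\xi_tdt+\sum_jG_j\xi_tdW^j_t$ with $\xi_0=v$, and put $\mathcal T(S):=GS+SG^\top+\sum_jG_jSG_j^\top$.
\begin{enumerate}
\item If $vv^\top\le\Sigma$ and $\mathcal T(\Sigma)\le0$, then $\E[\xi_t\xi_t^\top]\le\Sigma$ for all $t$.
\item If $\Sigma>0$ and $\mathcal T(\Sigma)\le-\Id$, then $\E[\|\xi_t\|^2]$ decays exponentially and $\int_0^\infty\E[\xi_t\xi_t^\top]dt\le\|v\|^2\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
By It\^o's formula we have $\E[\xi_t\xi_t^\top]=e^{t\mathcal T}(vv^\top)$ for every $v$. Thus $e^{t\mathcal T}$ preserves the order of symmetric matrices. Now use $\frac{d}{dt}e^{t\mathcal T}(\Sigma)=e^{t\mathcal T}(\mathcal T(\Sigma))$. In (1) this derivative is nonpositive. In (2) it is at most $-e^{t\mathcal T}(\Id)\le-\|\Sigma\|^{-1}e^{t\mathcal T}(\Sigma)$, which gives both claims.
\end{proof}

\end{appendix}

\end{document}
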